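# A Short Proof of Unimodality for Average Precision SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a retrieval system with the AP-SVM framework involves finding, for every negative sample, its best position in the sorted list of positive samples. Mohapatra, Jawahar and Kumar showed that the objective for the $j$-th negative sample is unimodal over the first $\min\{|\mathcal P|,j\}$ positions, where $|\mathcal P|$ is the number of positive samples. Their proof uses two lemmas, the maximization of a function of a real variable, and three cases. We prove the result from a single algebraic identity, whose sign can be read off by inspection. No calculus, auxiliary lemma or case analysis is needed. The argument also covers one further position, and we show that this range is the largest possible.

## 1 Introduction

A ranking of relevant and non-relevant samples is commonly judged by its average precision (AP). The AP-SVM of Yue *et al.* [4] learns to rank by minimizing a convex upper bound on the AP loss. Its training repeatedly calls a subroutine known as *loss-augmented inference*, which interleaves the sorted negative samples $\mathcal N$ with the sorted positive samples $\mathcal P$. The position of the $j$-th negative sample is found by maximizing a discrete function $\delta_j$, for which Yue *et al.* [4] use a linear scan.

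Mohapatra *et al.* [1] discovered that $\delta_j$ is unimodal on $\{1,\dots,p\}$, where $p=\min\{|\mathcal P|,j\}$, and used this to replace the scan by a binary search. Later, Song *et al.* [3] gave a dynamic program for loss-augmented inference, and Mohapatra *et al.* [2] gave a divide-and-conquer algorithm. The latter rests on a different property, namely the monotonicity of the optimal position as $j$ varies, and refers to [1] for a complementary speed-up. We know of no proof of unimodality other than that of [1].

The proof in [1] splits each summand of $\delta_j$ into a loss term and a score term, and devotes a lemma to each. The loss term is extended to the positive real axis, where it is stated to have a single maximum at $\sqrt{j(j-1)}$, with the verification left to the reader. This point is then placed between two integers to obtain a discrete monotonicity statement. Finally, three sign patterns of the summands are examined in turn.

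We keep from [1] the plan of showing that the summands are monotone, and simplify it in two ways. First, we observe that the difference between two consecutive loss terms is a fraction with numerator $j-k$, where $k$ is the summation index. The resulting identity replaces both lemmas, including the omitted maximization. Second, we name the mode directly, as in the standard proof that a concave sequence is unimodal. This removes the three cases.

## 2 The AP-SVM Framework

We recall only what is needed to state the result. No theorem about AP-SVM is used in the proofs.

**Samples and Scores.** The sets $\mathcal P$ and $\mathcal N$ are finite and non-empty, and the current model gives each sample a real score. After sorting, the positive scores are $s_1^+\ge\dots\ge s_{|\mathcal P|}^+$ and the negative scores are $s_1^-\ge\dots\ge s_{|\mathcal N|}^-$.

**Loss-Augmented Inference.** A negative sample has *interleaving rank* $i\in\{1,\dots,|\mathcal P|+1\}$ if exactly $i-1$ positive samples precede it. The interleaving rank of the $j$-th negative sample is chosen to maximize

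$$
\delta_j(i)=\sum_{k=i}^{|\mathcal P|} g_k,\qquad g_k=\frac{a_k}{|\mathcal P|}-\frac{2(s_k^+-s_j^-)}{|\mathcal P||\mathcal N|}, \tag{1}
$$

where

$$
a_k=\frac{j}{j+k}-\frac{j-1}{j+k-1}=\frac{k}{(j+k)(j+k-1)}. \tag{2}
$$

This is the function in equation (5) of [1]. The empty sum gives $\delta_j(|\mathcal P|+1)=0$. Throughout, $j\in\{1,\dots,|\mathcal N|\}$ is fixed, so we omit it from $g_k$ and $a_k$.

**Unimodality.** As in [1], a function is *unimodal* on $\{1,\dots,q\}$ if, for some $m$ in this set, it is non-decreasing on $\{1,\dots,m\}$ and non-increasing on $\{m,\dots,q\}$. We call $m$ a *mode*.

## 3 Unimodality for AP-SVM

We first state the result and explain why it holds. We then show that its range cannot be enlarged.

### 3.1 Unimodality for Loss-Augmented Inference

The following is Proposition 1 of [1], with one point added to the domain.

**Proposition 1.** *Let $p=\min\{|\mathcal P|,j\}$. Then $\delta_j$ is unimodal on $\{1,\dots,p+1\}$, and hence on $\{1,\dots,p\}$.*

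The complete proof is in Appendix A. It has a simple reading in terms of precision. By equation (2), multiplying $a_{k-1}$ and $a_k$ by the same factor $j+k-1$ gives

$$
\frac{k-1}{(k-1)+(j-1)}\qquad\text{and}\qquad\frac{k}{k+j}.
$$

These are the precisions of a list before and after we add one positive and one negative sample. Adding such a pair pulls the precision towards $1/2$. Thus $a_{k-1}\le a_k$ exactly when the positive samples are not in the majority, that is, when $k\le j$.

The proof also shows that $g_1\le\dots\le g_p$, and that the index of the first non-negative term is a mode (with $p+1$ used if there is none). A binary search therefore finds a mode using at most $\lceil\log_2(p+1)\rceil$ sign tests on single summands.

### 3.2 The Exact Range of Unimodality

When $j\ge|\mathcal P|$, Proposition 1 covers every interleaving rank. For each smaller $j$, unimodality can fail at the very next point.

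**Proposition 2.** *If $j<|\mathcal P|$, there are sorted scores for which $\delta_j$ is not unimodal on $\{1,\dots,p+2\}$.*

The example is given in Appendix B. It plays no part in the proof of Proposition 1.

## 4 Discussion

The unimodality theorem of [1] follows from one subtraction of consecutive summands. The numerator $j-k$ that appears proves the theorem, and its change of sign shows where the theorem stops being true. The theorem and its use for binary search are due to Mohapatra *et al.* [1]. Our contribution is the shorter proof, together with the exact range, and we claim no improvement in asymptotic running time.

## Appendix A

**Proposition 1.** *Let $p=\min\{|\mathcal P|,j\}$. Then $\delta_j$ is unimodal on $\{1,\dots,p+1\}$, and hence on $\{1,\dots,p\}$.*

*Proof.* Since $k(j+k-2)-(k-1)(j+k)=j-k$, equations (1) and (2) give, for $2\le k\le|\mathcal P|$,

$$
g_k-g_{k-1}=\frac{j-k}{|\mathcal P|\,(j+k)(j+k-1)(j+k-2)}+\frac{2\,(s_{k-1}^+-s_k^+)}{|\mathcal P||\mathcal N|}. \tag{3}
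$$

Both terms are non-negative when $k\le j$, so $g_1\le\dots\le g_p$. Let $m-1$ be the number of negative values among $g_1,\dots,g_p$. Then $\delta_j(i+1)-\delta_j(i)=-g_i$ is positive for $1\le i<m$ and non-positive for $m\le i\le p$. Hence $m$ is a mode on $\{1,\dots,p+1\}$, and $\min\{m,p\}$ is a mode on $\{1,\dots,p\}$. $\square$

## Appendix B

**Proposition 2.** *If $j<|\mathcal P|$, there are sorted scores for which $\delta_j$ is not unimodal on $\{1,\dots,p+2\}$.*

*Proof.* Here $p=j$. Give every negative sample the score $0$ and every positive sample the score $|\mathcal N|(a_j+a_{j+1})/4$. Equation (1) gives $g_j+g_{j+1}=0$, while equation (3) with $k=j+1$ gives $g_{j+1}<g_j$. Therefore $g_j>0>g_{j+1}$, which means that

$$
\delta_j(j)>\delta_j(j+1)\qquad\text{and}\qquad\delta_j(j+1)<\delta_j(j+2).
$$

A unimodal function cannot have a strict decrease followed by a strict increase. $\square$
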